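\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The Capacity of a Forgetful Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many concepts can a forgetful learner be made to remember with $T$ flashcards? We answer this question for a nonparametric class of scale-free memory models, which contains half-life regression and allows spacing effects and harmful lapses. There are three regimes: the capacity is of order $T/\ln T$, with a constant that we determine exactly; or it is $T^{1-\kappa+o(1)}$ for an explicit exponent $\kappa$; or it is bounded. The upper bounds hold for adaptive teachers who know the memory model, yet this knowledge is not needed to attain them. One fixed infinite sequence of flashcards achieves the optimal exponent for all learners at once. In the first regime, a Leitner-type teacher who sees only the answers achieves the optimal constant, even when concepts follow different unknown models. We also show that ignoring the answers can cost an unbounded factor, and that greedy teaching can have bounded capacity on a learner whose true capacity is nearly linear.
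\end{abstract}

\section{Introduction}

A person who studies vocabulary with flashcards sees one card at a time. While a new word is on the screen, all the old words fade. A review can make a word last longer, but its effect depends on its timing. A very early review adds little, and a very late one is likely to fail and may undo earlier progress. These effects limit the number of words that any schedule can keep in memory.

Hunziker et al.~\cite{hunziker} formalized the teacher's side of this problem. The teacher shows one of $n$ concepts at each of $T$ steps, observes the answers, and maximizes the learner's average recall. They bounded the performance of a greedy teacher in terms of two data-dependent quantities. For the half-life regression (HLR) model they gave a sufficient condition for high recall, and they asked for a necessary one. Their teacher must be given the memory model, and in their user study its parameters were set by hand.

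This paper studies the following question: \emph{How many concepts can a given learner be made to remember, and what must the teacher know in order to reach that limit?}

\subsection{Overview of our approach}

We keep the protocol and the objective of \cite{hunziker}. In \S\ref{sec:model} we describe a class of learners in which each review multiplies the strength of a memory by a random factor. Two numbers govern the outcome. One is the factor $B$ applied after a lapse. The other is the expected relative gain $G$ that early reviews earn per expected lapse. For every fixed target recall, the number of concepts that can be taught is as follows (Theorem~\ref{thm:capacity}).

\begin{center}
\begin{tabular}{lll}
\toprule
Condition & What a review can increase on average & Capacity\\
\midrule
$G>\ln(1/B)$ & the logarithm of the strength & $\Theta(T/\ln T)$, exact constant\\
$1-B<G\le\ln(1/B)$ & the strength, but not its logarithm & $T^{1-\kappa+o(1)}$\\
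$G<1-B$ & neither & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds come from potential functions. In \S\ref{sec:alg} we match them with two teachers, neither of which is told the memory model. The first ignores the answers and attains the exponent (Theorem~\ref{thm:universal}). The second uses the answers and attains the constant (Theorem~\ref{thm:modelfree}). In \S\ref{sec:baselines} we prove that non-adaptive and greedy teachers can fall short by unbounded factors. All results are asymptotic, with the memory models fixed and $T\to\infty$. Proofs are in the appendix.

\section{The Teaching Model}\label{sec:model}

\subsection{Problem setup}

At each step $t=1,\dots,T$ the teacher shows one of $n$ concepts or stays idle. If a concept is shown, the learner tries to recall it. The teacher sees whether the attempt is a \emph{success} or a \emph{lapse}, and then reveals the answer. Every presentation of a concept after its first is a \emph{review}. A \emph{policy} chooses each step from the history and may be randomized. A \emph{fixed sequence} is a deterministic policy that ignores the answers.

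\subsection{Learner's memory model}

Concepts are remembered independently, each through a strength $S$, as in the two-component description of memory \cite{wozniak}. An unseen concept has recall probability $0$, and its first presentation sets $S=1$. If the concept was last shown $d$ steps ago, we call $d$ its \emph{lag} and $x=d/S$ its \emph{relative lag}. Its recall probability is then $p(x)$, and a review changes its strength to
\begin{equation}\label{eq:update}
S'=\begin{cases} S\,A(x) & \text{after a success, which has probability } p(x),\\ \max\{1,BS\} & \text{after a lapse.}\end{cases}
\end{equation}
The floor at $1$ says that a lapse leaves a concept no weaker than a newly seen one.

\begin{definition}[Type]\label{def:type}
A type is a triple $(p,A,B)$ with the following properties.
\begin{itemize}
\item[\rm(M1)] The forgetting curve $p:[0,\infty)\to(0,1]$ is convex, with $p(0)=1$ and finite slope $p'(0)=-h$. It satisfies $p(x)=O(x^{-\psi})$ for some $\psi>0$.
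\item[\rm(M2)] The gain $A:(0,\infty)\to(1,\infty)$ is bounded and nondecreasing, $A(x)/x$ is nonincreasing, and $0\le B\le A(0+)$.
\item[\rm(M3)] The ratio $p(x)(A(x)-1)/(1-p(x))$ tends to its supremum $G\in(0,\infty]$ as $x\downarrow0$.
\end{itemize}
\end{definition}

Condition (M1) admits exponential and power-law forgetting. The monotonicity conditions in (M2) say that the new strength does not decrease if the lag is longer, the old strength is larger, or the answer is better. Condition (M3) says that early reviews earn the most gain per lapse. They may earn very little gain per review.

HLR is the case of constant $A$ (see \S\ref{sec:hlr}). A basic example with a spacing effect is
\begin{equation}\label{eq:spacing}
A(x)=1+G\,(1-p(x)),
\end{equation}
where the gain is proportional to how much has been forgotten. This is a type for every $0<G<\infty$, every $B\in[0,1]$ and every $p$ satisfying (M1).

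\subsection{The teaching objective}

Let $g_i(\tau+1)$ be the recall probability of concept $i$ at time $\tau+1$, given the history up to time $\tau$. As in \cite{hunziker}, the utility of a policy $\pi$ is
\[
F(\pi)=\frac1{nT}\sum_{i=1}^n\sum_{\tau=1}^T\E\, g_i(\tau+1).
\]

\begin{definition}[Capacity]
Fix a type and a target $u\in(0,1)$. The capacity $N_u(T)$ is the largest $n$ for which some policy has utility at least $u$ on $n$ concepts of that type, or $0$ if there is no such $n$. The policy may depend on the type.
\end{definition}

The optimal utility is nonincreasing in $n$, because a teacher can drop the concept that contributes least and simulate its answers privately. The same holds for the best fixed sequence.

\section{Teaching Algorithms and Analysis}\label{sec:alg}

\subsection{The capacity theorem}

Call a type \emph{resilient} if $B>0$ and $G>\ln(1/B)$. For such a type put
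\[
\mu(x)=p(x)\ln A(x)+(1-p(x))\ln B,\qquad C=\sup_{x>0}\mu(x).
\]
Thus $C$ is the best expected growth of $\ln S$ per review away from the floor. It is positive by Lemma~\ref{lem:basic}. For every type put
\[
\kappa=\sup\bigl(\{0\}\cup\{\theta\in(0,1]: G\theta\le 1-B^\theta\}\bigr).
\]
Resilient types have $\kappa=0$, and all other types have $B<1$. For $B<1$ the function $(1-B^\theta)/\theta$ decreases strictly from $\ln(1/B)$ to $1-B$ on $(0,1]$. So when $1-B<G<\ln(1/B)$, the number $\kappa$ is the unique root in $(0,1)$ of $G\kappa=1-B^\kappa$.

\begin{theorem}\label{thm:capacity}
Fix a type and $u\in(0,1)$, and let $T\to\infty$.
\begin{enumerate}
\item[\rm(i)] If the type is resilient, then
\[
N_u(T)=(1+o(1))\,c_u\,\frac{CT}{\ln T},\qquad c_u=\begin{cases}2(1-u)& \text{if } u\ge 1/2,\\ 1/(2u)&\text{if } u\le1/2.\end{cases}
\]
\item[\rm(ii)] If it is not resilient and $G>1-B$, then $N_u(T)=T^{1-\kappa+o(1)}$. Moreover $N_u(T)=O(T^{1-\kappa})$.
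\item[\rm(iii)] If $G<1-B$, then $N_u(T)=O(1)$. On the boundary $G=1-B$ we have $N_u(T)\le T^{o(1)}$.
\end{enumerate}
\end{theorem}

Given $G$ and $B$, the exponent depends neither on the forgetting curve nor on the target recall. For example, take \eqref{eq:spacing} and suppose that a lapse halves the strength. The capacity is nearly linear for $G>\ln2\approx0.69$. It is $T^{1/2+o(1)}$ for $G=2-\sqrt2\approx0.59$, and it is bounded for $G<0.5$. If a lapse erases all progress ($B=0$) and $G>1$, the capacity is $T^{1-1/G+o(1)}$.

\subsection{One curriculum for every learner}\label{sec:universal}

We define an infinite sequence $\sigma^\star$ over the concepts $1,2,\dots$. It consists of blocks $m=1,2,\dots$, where block $m$ has $2^m$ steps. Blocks with $m<100$ are idle. For $m\ge100$ consider the slowly expanding pattern
\[
\gamma_0=0,\qquad\gamma_{k+1}=\gamma_k+\max\{1,\lfloor\gamma_k/m\rfloor\},
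\]
and put $w_i=im^6$. Process the concepts with $4w_i\le2^m$ in increasing order. For concept $i$, cut the block into consecutive windows of length $w_i$ and a shorter remainder. In each window in turn, find the earliest \emph{start} $t$ such that all steps $t+\gamma_k$ with $\gamma_k\le4w_i$ are unassigned, and assign these steps to concept $i$. Such a start always exists (Lemma~\ref{lem:packing}). Finally discard the steps beyond the end of the block, and leave unassigned steps idle.

\begin{theorem}\label{thm:universal}
For every type with $\kappa<1$ and every $\delta>0$, the sequence $\sigma^\star$ satisfies
\[
\frac1T\sum_{\tau=1}^T\E\,g_i(\tau+1)\longrightarrow1
\]
uniformly over the concepts $i\le T^{1-\kappa-\delta}$ of that type.
\end{theorem}

The sequence does not depend on the learner, the answers, the number of concepts or the horizon. It can therefore be shown to a whole class of different learners. Each learner with $\kappa<1$ retains as many concepts as the best private tutor could teach, up to a factor $T^{o(1)}$. The reason is that every start gives the concept a fresh chance of at least $T^{-\kappa-o(1)}$ to stay in memory until the end of the block.

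\subsection{A model-free adaptive teacher}\label{sec:modelfree}

To attain the constant in Theorem~\ref{thm:capacity}(i), nearly every review must be nearly optimal for its own concept, and almost no step may be wasted. Our teacher finds a good Leitner rule \cite{leitner} separately for each concept. Such a rule multiplies the lag by $e^\alpha$ after a success and by $e^\beta$ after a lapse. If these factors are at most $A(x)$ and $B$, then a relative lag that starts below $x$ stays below $x$. The rule thus follows the hidden strength without estimating it.

The parameters depend only on $T$:
\[
L=\ln T,\quad q=\lceil\ln L\rceil,\quad r=q^2,\quad m=q^4,\quad H=q^{10},\quad \omega=\lceil L^{1/6}\rceil,\quad\delta=q^{-1/2}.
\]
The set $\mathcal R$ of \emph{rules} consists of all pairs $(\alpha,\beta)$ of multiples of $1/q$ in $[-q,q]$. A review \emph{at level $v$} is a review at lag $\lceil e^v\rceil$. Algorithm~\ref{alg:one} uses three routines.
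\begin{itemize}
\item $\textsc{Ladder}(v,v')$ reviews at the levels $v,v+1/\omega,v+2/\omega,\dots,v'$.
\item $\textsc{Probe}(v)$ reviews at the levels $v,v+r,v+2r,\dots$ until the first lapse, and returns the last level.
\item $\textsc{Leitner}(v,\alpha,\beta)$ makes $m$ reviews. It starts at level $v$, and adds $\alpha$ to the level after a success and $\beta$ after a lapse.
\end{itemize}

\begin{algorithm}[h]
\caption{Model-Free Teaching of One Concept}\label{alg:one}
\begin{algorithmic}[1]
\State Show the concept, then review it $\omega$ times at lag $1$
\State $\textsc{Ladder}(0,2H)$; $\ell\gets\textsc{Probe}(H)$; give every rule the score $+\infty$
\While{$\ell<L-2H$}\Comment{each iteration is a \emph{lesson}}
\State Pick a rule $(\alpha,\beta)$ of highest score; $\textsc{Leitner}(\ell-5r,\alpha,\beta)$; $\ell'\gets\textsc{Probe}(\ell-qm)$
\State $\mathrm{score}(\alpha,\beta)\gets\min\{\mathrm{score}(\alpha,\beta),(\ell'-\ell)/m\}$; $\ell\gets\ell'$
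\If{this was lesson number $|\mathcal R|$}
\State $\widehat C\gets$ highest score; \emph{pause}; resume with one review whose answer is ignored
\EndIf
\EndWhile
\State $\textsc{Ladder}(L-3H,L)$\Comment{the \emph{closing ladder}}
\end{algorithmic}
\end{algorithm}

A concept is abandoned as soon as it would violate one of the following limits.
\begin{itemize}
\item[(L1)] Before the pause there are at most $L^{1/4}$ presentations, and all levels lie in $[0,L^{1/4}]$.
\item[(L2)] $\widehat C\ge1/q$.
\item[(L3)] From the resuming review to the end of the loop there are at most $k=(1+\delta)L/\widehat C$ reviews, and the lessons use levels in $[H,L-H]$.
\end{itemize}
The concepts share the $T$ steps in two phases. Put $W=\lceil T/q\rceil$ and $D=\lceil L^2\rceil$.

\paragraph{Placement phase}
Each concept is first shown at an independent uniform time in $\{1,\dots,W\}$, and follows Algorithm~\ref{alg:one} with exact lags up to its pause. Concepts that request the same step are abandoned.

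\paragraph{Main phase}
Number the remaining concepts by decreasing $\widehat C_i$, and let $t_i=3W+\lceil(1+\delta)\sum_{j<i}k_j\rceil$. The resuming review of concept $i$ is \emph{due} at time $t_i+U_i$, where the $U_i$ are independent and uniform in $\{1,\dots,W\}$. A later review at level $v$ is due $\lceil e^v\rceil$ steps after the previous due time. Time is cut into frames of $D$ steps, and the reviews due in one frame are carried out in the next. If more than $D$ are due, the excess concepts are abandoned.

\begin{theorem}\label{thm:modelfree}
Fix finitely many resilient types with constants $C_j$, and numbers $\nu_j>0$. Consider a deck with $(\nu_j+o(1))T/\ln T$ concepts of type $j$. Put
\[
Y(t)=\max\Bigl\{\sum_j y_j:\ 0\le y_j\le\nu_j,\ \sum_j\frac{y_j}{C_j}\le t\Bigr\},\qquad \Psi=\frac{\int_0^1Y(t)\,dt}{\sum_j\nu_j}.
\]
Then the optimal utility of a teacher who knows the type of every concept converges to $\Psi$. So does the utility of the teacher above, who knows only $n$ and $T$.
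\end{theorem}

In words, a concept of type $j$ costs $(\ln T)/C_j$ steps, and the cheapest concepts should come first. Asymptotically, nothing is lost by interleaving the reviews or by not knowing the types.

\subsection{Analysis for the HLR memory model}\label{sec:hlr}

In the HLR model \cite{settles,hunziker} with parameters $(a,b,c)$, the half-life after $n_+$ successes and $n_-$ failures is $2^{an_++bn_-+c}$. The first presentation counts as a failure. For $a\ge b\ge0$ and $a>0$ this is the type with $p(x)=2^{-x/2^{b+c}}$, $A\equiv2^a$ and $B=2^b$. It is resilient, with $C=a\ln2$. Theorem~\ref{thm:capacity} gives the following.

\begin{corollary}\label{cor:hlr}
Fix such parameters and $0<\eps\le1/2$. The largest number of HLR concepts that can be taught with utility $1-\eps$ is $(1+o(1))\,2\eps aT/\log_2T$.
\end{corollary}

For fixed parameters, this supplies the necessary condition requested in \cite[\S3.2]{hunziker}, together with a matching sufficient condition. The sufficient condition given there requires $a\ge\log T$. The corollary also holds for $b<0$ if half-lives are floored at their initial value.

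\section{Comparison with Baselines}\label{sec:baselines}

\paragraph{Fixed sequences}
HLR rewards a success equally at every lag, so its capacity is attained by showing each concept many times in a row. The situation changes when immediate repetition is useless and lapses do harm.

\begin{theorem}\label{thm:feedback}
Consider a resilient type with $A(0+)=1$ and $B<1$. For every $u\in(0,1)$, the largest number of concepts on which a fixed sequence attains utility $u$ is $o(T/\ln T)$, even if the sequence is designed for that type.
\end{theorem}

An example is \eqref{eq:spacing} with $G=1$ and $B=1/2$. For such learners, Theorems~\ref{thm:capacity}, \ref{thm:universal} and~\ref{thm:feedback} show that seeing the answers multiplies the capacity by a factor that tends to infinity but is $T^{o(1)}$.

\paragraph{The greedy teacher}
The algorithm of \cite{hunziker} shows the concept with the largest expected increase in utility, computed as if no later step were used. With a spacing effect it may stop introducing new concepts.

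\begin{theorem}\label{thm:greedy}
Let $p(x)=e^{-x}$, $A(x)=2-e^{-x}$ and $B=1$. This type has capacity $\Theta(T/\ln T)$. For every $u\in(0,1)$, the greedy teacher attains utility $u$ on at most $O(1)$ concepts, although it knows the type.
\end{theorem}

\section{Related Work}

\paragraph{Spaced repetition and memory models}
Expanding schedules go back to Pimsleur \cite{pimsleur}, and schedules that react to the answers to Leitner \cite{leitner}. Our teachers are built from these two devices. Multiplicative updates of memory strength appear in \cite{wozniak,settles,tabibian}. Ye et al.~\cite{ye} use dynamic programming to minimize the number of reviews that bring one card to a target half-life. Theorem~\ref{thm:modelfree} shows that, for resilient types, a single-card cost of this kind determines the optimum for the whole deck. Nioche et al.~\cite{nioche} infer item parameters while teaching, and evaluate their method empirically.

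\paragraph{Limits on the rate of learning}
Besides \cite{hunziker}, the closest work is that of Novikoff, Kleinberg and Strogatz \cite{novikoff}. They prescribe deterministic windows for successive lags and ask how fast new items can be introduced. Their recap schedule introduces $n$ items in time $\Theta(n\log n)$, so the order of growth in Theorem~\ref{thm:capacity}(i) has a precedent there. Their model has no random lapses. Reddy et al.~\cite{reddy} study the throughput of a queueing model with finitely many Leitner boxes, through a heuristic approximation. Their phase transition is in the rate at which cards are introduced, whereas ours are in the parameters of the learner. To our knowledge, matching capacity bounds for the objective of \cite{hunziker} were not known.

\paragraph{Restless bandits}
Review scheduling is a restless bandit problem, and Schill \cite{schill} applies an index policy to it. The asymptotic optimality theorem for such policies \cite{weber} fixes the single-arm problem and lets the budget per step grow with the number of arms. Here one card is shown per step, and the number of reviews per card diverges.

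\paragraph{Gambling, restarts and scheduling}
Several ingredients are classical. The constant $C$ is a growth rate in the sense of Kelly \cite{kelly}, and $\kappa$ is an adjustment coefficient as in ruin theory \cite{asmussen}. Repeating an attempt on a schedule that suits all unknown distributions is the idea behind universal restarts \cite{luby}. The order in the main phase is Smith's rule \cite{smith}. We also use the fact that monotone homogeneous maps are nonexpansive \cite{crandall}, and a discrete form of Riesz's rising sun argument.

\section{Conclusions}

We determined how many concepts a scale-free learner can be made to remember. The optimal exponent requires no information about the learner. For resilient learners the optimal constant requires only the answers, and without the answers even the order of growth can be lost.

Our model assumes independent concepts, a lapse factor that does not depend on the lag, and condition (M3). It does not contain richer fitted models such as those of \cite{ye,schill}. The error terms of our algorithms decay very slowly, and we make no claim about sessions of practical length. Two natural open problems are the exact size of the gap in Theorem~\ref{thm:feedback} and the capacity when concepts reinforce or interfere with one another.

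\appendix

\section{List of Appendices}

\begin{itemize}
\item Appendix~\ref{app:basic} collects notation and elementary facts.
\item Appendix~\ref{app:upper} proves the upper bounds that hold for all teachers.
\item Appendices~\ref{app:universal} and~\ref{app:modelfree} analyze our two teachers.
\item Appendix~\ref{app:capacity} deduces the capacity theorem.
\item Appendices~\ref{app:feedback} and~\ref{app:greedy} treat the two baselines.
\end{itemize}

\section{Proofs}

\subsection{Notation and elementary facts}\label{app:basic}

Implied constants may depend on the types, and $T$ is assumed large. Write $s=\ln S$ and $\bar A=\sup A$. When all types under discussion have $B>0$, let $\Lambda$ be a common bound on $\ln\bar A$ and $|\ln B|$. A review then changes $s$ by at most $\Lambda$. Put
\[
\varphi_\theta(x)=p(x)A(x)^\theta+(1-p(x))B^\theta .
\]

\begin{lemma}\label{lem:basic}
Every type has the following properties.
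\begin{enumerate}
\item[\rm(a)] For $x,X>0$ we have $(1-p(X))\min\{x/X,1\}\le1-p(x)\le hx$ and $|p(x)-p(X)|\le|\ln(x/X)|$.
\item[\rm(b)] For a fixed answer, $S'$ is nondecreasing in $S$ and in $d$. If $S$ and $d$ are each multiplied by at most $e^\eta\ge1$, then so is $S'$. A success never gives a smaller $S'$ than a lapse. All this also holds for arbitrary real $S,d>0$ if the floor in \eqref{eq:update} is removed.
\item[\rm(c)] If $\kappa<\theta\le1$, there is $\eta>0$ with $\varphi_\theta(x)\ge1+\eta x$ for all small $x$.
\item[\rm(d)] If the type is resilient, then $C>0$, and there are $\zeta\in(0,1]$ and $\eta>0$ with $\varphi_{-\zeta}(x)\le1-\eta x$ for all small $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $1-p$ is concave and increasing and vanishes at $0$. This gives the first part of (a). It also gives $x|p'(x)|\le1-p(x)\le1$ wherever $p'$ exists, which implies the second part. Part (b) follows from (M2), since $SA(d/S)=d\,A(x)/x$ is homogeneous of degree one in $(S,d)$.

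For $\theta\ne0$, with $B>0$ if $\theta<0$, we have
\[
\lim_{x\downarrow0}\frac{\varphi_\theta(x)-1}{\theta\,(1-p(x))}=G-\frac{1-B^\theta}{\theta}.
\]
Indeed, if $A(0+)=1$ then $(A^\theta-1)/\theta\sim A-1$ and (M3) applies, and if $A(0+)>1$ both sides are $+\infty$. The limit is positive for $\kappa<\theta\le1$. For a resilient type it is also positive for negative $\theta$ close to $0$. Together with (a), this gives the inequalities in (c) and (d). In the same way $\mu(x)/(1-p(x))\to G+\ln B>0$, so $C>0$.
\end{proof}

\subsection{Upper bounds for all teachers}\label{app:upper}

\begin{lemma}\label{lem:potential}
Let $B<1$, $G<\infty$ and $Q>0$. Let $V$ be concave and nondecreasing on $[0,\bar AT]$ and differentiable away from $0$, with $V(0)=0$ and $V(1)\le1$. Suppose that $V(S)\ge S/Q$ on $[1,\bar AT]$ and that
\begin{equation}\label{eq:drift}
G\,S\,V'(S)-V(S)+V(BS)\le-S/Q\qquad\text{for }1\le S\le T.
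\end{equation}
Then $N_u(T)\le2(2X+1)Q/u$, where $p(X)=u/2$.
\end{lemma}

\begin{proof}
Fix a policy. Stop following a concept once its strength exceeds $T$, and call its reviews up to that point \emph{counted}. Let $S_i^*$ be the strength of concept $i$ when we stop following it, or else at the end of the session. Put $S_i^*=0$ if the concept is never shown.

By concavity, $V(SA(x))-V(S)\le SV'(S)(A(x)-1)$. Also $V(\max\{1,BS\})\le V(BS)+1$. By (M3) and \eqref{eq:drift}, a counted review therefore increases $V(S)$ by at most $1-(1-p(x))S/Q$ in conditional expectation. A first presentation adds $V(1)\le1$. Summing over the $T$ steps and using $V(S)\ge S/Q$ gives
\begin{equation}\label{eq:budget}
\E\Bigl[\sum_iS_i^*+\sum_{\text{counted reviews}}(1-p(x))S\Bigr]\le QT .
\end{equation}

Call a pair $(i,\tau)$ \emph{good} if $g_i(\tau+1)\ge u/2$, that is, if the relative lag at time $\tau+1$ is at most $X$. By Lemma~\ref{lem:basic}(a), the interval that ends with a counted review contains at most
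\[
\min\{d,XS\}=XS\min\{x/X,1\}\le2X(1-p(x))S
\]
good pairs. The remaining good pairs of concept $i$ number at most $XS_i^*$ if $S_i^*\le T$, and at most $T<S_i^*$ otherwise. By \eqref{eq:budget}, the expected number of good pairs is at most $(2X+1)QT$. Utility $u$ requires this number to be at least $unT/2$.
\end{proof}

\begin{lemma}\label{lem:rate}
Consider a deck as in Theorem~\ref{thm:modelfree}, and fix an integer $k\ge1$ and numbers $c_j>0$. Assume that $k=1$ or that the policy is a fixed sequence. Split the reviews of each concept into consecutive groups of $k$. Suppose that, for a concept of type $j$, every complete group that starts with $s>k\Lambda$ increases $s$ by at most $kc_j$ in conditional expectation. Then the utility is at most $\Psi+o(1)$, where $Y$ and $\Psi$ are computed with $c_j$ in place of $C_j$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/2)$. For small $\eta>0$ define $V$ on $[0,\infty)$ by $V(0)=0$ and $V'(s)=\min\{1,\eta(s-k\Lambda)_+\}$. Then
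\[
V(s)\ge s-k\Lambda-1/\eta,\qquad V(s+\Delta)\le V(s)+V'(s)\Delta+\eta\Delta^2/2.
\]
Since $V'$ vanishes for $s\le k\Lambda$, every complete group increases $V(s)$ by at most $kc_j+\eta(k\Lambda)^2/2$ in conditional expectation. Choose $\eta$ so that this is at most $(1+\eps)kc_j$ for all $j$.

Let $s_i(\tau)$ be the value of $s$ for concept $i$ after step $\tau$, or $0$ if the concept is unseen, and let $j(i)$ be its type. At most $\tau$ reviews have taken place, and an incomplete group changes $s$ by at most $k\Lambda$. Hence
\[
\E\sum_i\frac{s_i(\tau)}{c_{j(i)}}\le(1+\eps)\tau+O(n)=(1+\eps)\tau+o(T).
\]
Let $y_jT/\ln T$ be the expected number of concepts of type $j$ with strength at least $T^{1-\eps}$ after step $\tau$. Then $(1-\eps)\sum_jy_j/c_j\le(1+\eps)\tau/T+o(1)$, so $\sum_jy_j\le Y(\tau/T)+O(\eps)+o(1)$.

Any other concept has recall probability below $\eps$, unless it was shown in the last $p^{-1}(\eps)T^{1-\eps}$ steps. There are only $o(n)$ such exceptions. Average over $\tau$ and let $\eps\to0$.
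\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\subsubsection{One start}

\begin{lemma}\label{lem:start}
Let $\kappa<\theta<1$ and $\eps>0$. There are $c>0$ and an integer $\omega_0$ with the following property. Suppose that from time $t_0$ on, a concept is shown at fixed times $t_0<t_1<\cdots$ with
\begin{equation}\label{eq:gaps}
t_{k+1}-t_k\le\max\{1,(t_k-t_0)/\omega_0\}.
\end{equation}
Then for every history up to $t_0$ and every $N\ge1$, with probability at least $cN^{-\theta}$ its recall probability is at least $1-\eps$ throughout $(t_0+\omega_0,t_0+N]$.
\end{lemma}

\begin{proof}
Take $t_0=0$ and fix $\vartheta\in(\kappa,\theta)$. By Lemma~\ref{lem:basic}(c), choose $\eta>0$ and $x_0\in(0,1]$ such that $hx_0\le\min\{\eps,1/2\}$ and $\varphi_\vartheta(x)\ge1+\eta x$ for $x\le x_0$. Note that $p(x_0)\ge1-\eps$.

\emph{One stage.} We claim that there are constants $R,K\ge2$ with the following property. Suppose that $S\ge M$ just after a presentation, and that all lags begun within the next $KM$ steps are at most $x_0M/2$. Then with probability at least $R^{-\theta}$, the strength reaches $RM$ within $KM$ steps without first falling below $M/2$.

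We may assume that $S<RM$. Stop at the first review after which $S\notin[M/2,RM)$ or at least $(K-1)M$ steps have elapsed. At most $KM$ steps have then elapsed, and $S\le\bar ARM$. Up to the stop every review has $x\le x_0$. So a review at lag $d$ increases $S^\vartheta$ by at least $\eta d(RM)^{\vartheta-1}$ in conditional expectation. The expected elapsed time is therefore at most $\bar ARM/\eta$, and the time limit is reached with probability at most $\bar AR/(\eta(K-1))$.

Let $P$ be the probability of stopping with $S\ge RM$. Optional stopping for the submartingale $(S/M)^\vartheta$ gives
\[
1\le2^{-\vartheta}+R^\vartheta\frac{\bar AR}{\eta(K-1)}+(\bar AR)^\vartheta P .
\]
Choose $R$ with $(1-2^{-\vartheta})/(2(\bar AR)^\vartheta)\ge R^{-\theta}$. Then choose $K$ so that the middle term is at most $(1-2^{-\vartheta})/2$. This proves the claim.

\emph{Chaining the stages.} Put $M_j=2R^j/x_0$. While $S\le M_0$, a review at lag $1$ succeeds with probability at least $p(1)$ and then adds at least $A(1/M_0)-1>0$ to $S$. So there is a constant $t^*$ such that $t^*$ reviews at lag $1$ give $S\ge M_0$ with probability at least $p(1)^{t^*}$. Take $\omega_0\ge2(t^*+2K)/x_0$. By \eqref{eq:gaps}, the first $t^*$ lags are indeed $1$.

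Now apply the claim with $M=M_0,M_1,\dots$. If the earlier stages succeed, stage $j$ begins by time $t^*+KM_j$, because $R\ge2$. The lags relevant to it are at most $\max\{1,(t^*+2KM_j)/\omega_0\}\le x_0M_j/2$, as required. So with probability at least $p(1)^{t^*}(RN)^{-\theta}$ the strength reaches $2N/x_0$, and every review between time $t^*$ and that moment has $x\le x_0$.

The lags that begin after that moment and before time $N$ sum to at most $2N$. The strength does not decrease before the next lapse. By Lemma~\ref{lem:basic}(a), these reviews all succeed with probability at least $1-hx_0\ge1/2$, and then they too have $x\le x_0$. The lemma follows with $c=p(1)^{t^*}R^{-\theta}/2$.
\end{proof}

\subsubsection{The whole sequence}

\begin{lemma}\label{lem:packing}
The sequence $\sigma^\star$ is well defined. If $m\ge\max\{100,\omega_0\}$, then from any start of concept $i$ in block $m$, its presentations up to the end of the block are an initial part of a schedule satisfying \eqref{eq:gaps}.
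\end{lemma}

\begin{proof}
The pattern $\gamma_k$ reaches $m$ after $m$ terms. From then on $\gamma_{k+1}\ge(1+1/(2m))\gamma_k$, so it doubles at least every $2m$ terms. Hence at most $3m^2$ terms lie in $[0,2^m]$.

Consider a window of concept $i$. All candidate patterns lie in one interval of length $5w_i$. A previously placed pattern of a concept $j\le i$ that meets this interval has its start in an interval of length $9w_i$. There are at most $9i/j+2\le11i/j$ such patterns for each $j$, and hence at most $11i(1+\ln i)\le11im$ in total. Each of them rules out at most $(3m^2)^2$ starts. Since $99im^5<w_i$, some start remains.

Let $t_0$ be a start of concept $i$, and let $t\ge t_0$ be a time in the block at which it is shown. The latest start $t'\le t$ satisfies $t'\ge t_0$ and $t-t'<2w_i$. Some $\gamma_k$ lies in $[2w_i,4w_i]$, so the pattern begun at $t'$ continues beyond $t$. Its next step is within $\max\{1,(t-t')/m\}$ of $t$. This gives \eqref{eq:gaps} if we continue the schedule after the block by showing the concept at every step.
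\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We may assume that $\kappa+\delta\le1$. Fix $\eps>0$ and apply Lemma~\ref{lem:start} with $\theta=\kappa+\delta/2$. Call a time \emph{bad} if the recall probability of concept $i$ is below $1-\eps$.

Consider a block with $m\ge\max\{100,\omega_0\}$ and $4w_i\le2^m$. Begin a \emph{trial} at the first start of concept $i$. A trial begun at $t_0$ fails at the first bad time after $t_0+\omega_0$ in the block, and the next trial begins at the next start. Given the past, each trial lasts to the end of the block with probability at least $c2^{-m\theta}$. So the expected number of trials is at most $2^{m\theta}/c$. At most $w_i$ bad times precede the first trial, and each trial accounts for at most $\omega_0+2w_i$ more. The block thus has $O(im^62^{m\theta})$ bad times in expectation.

All blocks that meet $[1,T+1]$ have $2^m=O(T)$. Those excluded above have total length $O(i\ln^6T)$. The expected number of bad times up to $T+1$ is therefore $O(iT^\theta\ln^6T)=O(T^{1-\delta/2}\ln^6T)=o(T)$. Since $\eps$ was arbitrary, the theorem follows.
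\end{proof}

\subsection{Proof of Theorem~\ref{thm:modelfree}}\label{app:modelfree}

We use the parameters of \S\ref{sec:modelfree}. A probability is \emph{negligible} if it is $e^{-\Omega(q^2)}$. Since $q\ge\ln L$, a sum of $L^{O(1)}$ such terms is still negligible.

\subsubsection{One concept in isolation}

The \emph{ideal run} of a concept is Algorithm~\ref{alg:one} with exact lags and no horizon, in which the resuming review is forced to be a lapse. The next four lemmas concern the ideal run of a concept of resilient type.

\begin{lemma}\label{lem:ladder}
Under repeated reviews at lag $1$, the strength tends to infinity almost surely. Moreover, suppose that $\textsc{Ladder}(v,v')$ is run with $v\ge0$ and $v'-v\le3H$, and that initially $e^v/S\to0$ in probability. Then the largest relative lag in the ladder tends to $0$ in probability.
\end{lemma}

\begin{proof}
Take $\zeta$ and $\eta$ from Lemma~\ref{lem:basic}(d), and let $x_0$ be so small that $\varphi_{-\zeta}(x)\le1-\eta x$ for $x\le2x_0$.

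At lag $1$, any given strength $M$ is reached from any state by a bounded number of consecutive successes. So it is reached almost surely. The process $S^{-\zeta}$ is a supermartingale while $S\ge1/x_0$. For $1/x_0\le M'<M$, the strength therefore later falls below $M'$ with probability at most $(M'/M)^\zeta$. Letting $M\to\infty$ proves the first statement.

In the ladder let $\xi=e^w/S$, where $w$ is the level of the next review. Its relative lag lies in $[\xi,2\xi]$. If $\xi\le x_0$, the next value $\xi'$ satisfies
\[
\E[(\xi')^\zeta]\le\xi^\zeta e^{\zeta/\omega}(1-\eta\xi)\le\xi^\zeta+\xi^\zeta(2/\omega-\eta\xi)\le\xi^\zeta+O(\omega^{-1-\zeta}).
\]
There are at most $3H\omega+1$ reviews. Stop when $\xi>x_0$ and apply Markov's inequality. Given the initial value $\xi_0$, the probability of stopping is at most $(\xi_0^\zeta+O(H\omega^{-\zeta}))/x_0^\zeta$. Now $H\omega^{-\zeta}\to0$, and $x_0$ can be taken arbitrarily small.
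\end{proof}

\begin{lemma}\label{lem:probe}
Suppose that $\textsc{Probe}(v)$ starts with $0\le v\le s-r$ and $s\le2L$. Except with negligible probability, it makes $O((s-v)/r)$ reviews and returns a level within $3r$ of the final value of $s$. It lowers $s$ by at most $\Lambda$.
\end{lemma}

\begin{proof}
Let $z$ be the level of the next review minus the current $s$. Initially $z\le-r$, and each success raises $z$ by an amount in $[r-\Lambda,r]$. A lapse with $z\le-r$ has probability at most $2he^{-r}$. A success with $z\ge r$ has probability $O(e^{-\psi r})$. If neither occurs, the probe ends at a review with $-r<z<2r$. This bounds its length. Its only lapse changes $s$ by at most $\Lambda\le r$.
\end{proof}

Call $(\ell'-\ell)/m$ the \emph{progress} of a lesson.

\begin{lemma}\label{lem:lesson}
There are a constant $K$ and a rule $(\alpha^*,\beta^*)\in\mathcal R$, depending only on the type and $T$, with the following property. Suppose that a lesson starts with $|\ell-s|\le4r$ and $3H/2\le\ell\le L$. Then, except with negligible probability:
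\begin{enumerate}
\item[\rm(a)] it has $(1+O(1/q))m$ reviews, all at levels within $2qm$ of $\ell$, and it ends with $|\ell'-s|\le3r$;
\item[\rm(b)] its progress lies in $[-q,\,C+K/q]$;
\item[\rm(c)] if it uses $(\alpha^*,\beta^*)$, its progress is at least $C-K/q$.
\end{enumerate}
Here $K$ does not depend on $T$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the change of $s$ during \textsc{Leitner}, so that $|\Delta|\le\Lambda m$. The probe then starts between $r$ and $2qm$ below $s$. By Lemma~\ref{lem:probe} it has $O(qm/r)=O(m/q)$ reviews. This gives (a), and also $\ell'-\ell=\Delta+O(m/q)$.

The floor is inactive during \textsc{Leitner}, so each review increases $s$ by at most $C$ in conditional expectation. By Azuma's inequality, $\Delta\le Cm+m/q$ except with probability $e^{-\Omega(m/q^2)}$, which is negligible. This gives (b).

The function $\mu$ is continuous on $(0,\infty)$, with $\mu(0+)=\ln A(0+)\ge\ln B=\mu(\infty)$. So either its supremum is attained, or $C=\ln A(0+)$ and $\mu(1/q)\ge C-2\Lambda h/q$. In both cases there is $x^*\in[1/q,q]$ with $\mu(x^*)\ge C-O(1/q)$. Let $\alpha^*$ and $\beta^*$ be $\ln A(x^*)$ and $\ln B$, rounded down to multiples of $1/q$. Then $\alpha^*\ge\beta^*$.

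Under this rule the current level $v$ always satisfies
\begin{equation}\label{eq:invariant}
S\ge e^v/x^* .
\end{equation}
This holds initially, since $S\ge e^{v+r}$. After a success, Lemma~\ref{lem:basic}(b) and $d\ge e^v$ give $S'\ge(e^v/x^*)A(x^*)\ge e^{v+\alpha^*}/x^*$. After a lapse, $S'\ge BS\ge e^{v+\beta^*}/x^*$.

By \eqref{eq:invariant} and $v\ge H$, every relative lag is at most $x^*(1+e^{-H})$. So every review succeeds with conditional probability at least $p(x^*)-e^{-H}$. The increments of $v$ are bounded by $\Lambda+1$ and have conditional mean at least $C-O(1/q)$. By Azuma's inequality, the final level is at least $\ell+(C-O(1/q))m$, except with negligible probability. By \eqref{eq:invariant}, the value of $s$ at that point is at least this level minus $\ln q$. Hence $\Delta\ge(C-O(1/q))m$, which gives (c).
\end{proof}

\begin{lemma}\label{lem:regular}
With probability $1-o(1)$ the ideal run is \emph{regular}, meaning that it respects {\rm(L1)--(L3)}, that $|\widehat C-C|\le K/q$, and that all relative lags in the closing ladder are $o(1)$.
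\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ladder}, with probability $1-o(1)$ the last review of the first ladder has $x\le1$. Then $2H-\Lambda\le s\le O(H\omega)\le L^{1/5}$. By Lemma~\ref{lem:probe}, the first probe has at most $L^{1/5}$ reviews and returns a level with $|\ell-s|\le3r$ and $2H-4r\le\ell\le2L^{1/5}$.

Consider the lessons up to the first one in which a conclusion of Lemma~\ref{lem:lesson} fails. Call a lesson \emph{poor} if its progress is below $C-K/q$. The score of $(\alpha^*,\beta^*)$ never falls below $C-K/q$, so a rule is never used again after a poor lesson. There are thus at most $|\mathcal R|\le9q^4$ poor lessons. Together they lower $\ell$ by at most $9q^9=o(H)$, while all other lessons raise it. The pause changes $s$ by at most $\Lambda$. Hence every lesson starts under the hypotheses of Lemma~\ref{lem:lesson}, and the number of lessons is at most
\[
\frac{L+9q^9}{(C-K/q)m}+|\mathcal R|+1=(1+O(1/q))\frac{L}{Cm}.
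\]
By a union bound, the probability that any conclusion fails is negligible.

The first $|\mathcal R|$ lessons try every rule once, so $|\widehat C-C|\le K/q$. This gives (L2). These lessons have $O(q^8)$ reviews and change $\ell$ by $O(q^9)$, which gives (L1). All lessons together have $(1+O(1/q))L/C$ reviews at most, at levels in $[3H/2-2qm,\,L-2H+2qm]$. Since $1/q=o(\delta)$, this gives (L3). The closing ladder starts with $e^v/S\le e^{-H+4r}\to0$, so Lemma~\ref{lem:ladder} applies to it.
\end{proof}

\subsubsection{Interleaving the concepts}

\begin{proof}[Proof of Theorem~\ref{thm:modelfree}]
A review from $s>\Lambda$ increases $s$ by $\mu(x)\le C_j$ in expectation. So Lemma~\ref{lem:rate} with $k=1$ bounds the utility of every policy by $\Psi+o(1)$. It remains to analyze our teacher.

Give each concept its own sequence of independent uniform variables on $[0,1]$. A review succeeds if the next variable is at most the current recall probability. Use the same variables for the actual run and the ideal run, and cut off both by (L1)--(L3). The ideal runs are independent of the teacher's random start times. By (L2) we have $k_i\le2qL$, so each concept requests at most $L^2$ reviews in the main phase.

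\emph{Step 1: few concepts are lost in the placement phase.} By (L1), this phase ends before time $2W$. In it, each concept follows its ideal run until it is abandoned. Given the ideal runs, a fixed concept shares a step with another one with probability at most $nL^{1/2}/W=O(qL^{-1/2})=o(1)$.

\emph{Step 2: delays rarely change an answer.} Say that a concept \emph{strays} when one of its answers first differs from the answer in its ideal run. The resuming review has lag at least $W$ and strength at most $\exp(\Lambda L^{1/4})$. By (M1), it succeeds with probability at most $T^{-\psi/2}$.

Each later ideal lag is at least $e^H>2D$, and each review is carried out less than $2D$ steps after it is due. So each answer is known before the next review is due, and a concept has at most one review due per frame. Also, actual and ideal lags agree within a factor $e^{\eta}$, where $\eta=4De^{-H}\le L^{-10}$. Until the concept strays, Lemma~\ref{lem:basic}(b) shows by induction that the actual and ideal strengths agree within the same factor $e^\eta$. By Lemma~\ref{lem:basic}(a), the next answers then differ with conditional probability at most $2\eta$.

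A concept therefore strays with probability at most $L^{-3}$. The expected number of reviews requested by concepts that have strayed is at most $nL^{-3}L^2=o(n)$.

\emph{Step 3: frames rarely overflow.} Condition on all ideal runs and on the placement start times. This fixes the numbers $t_i$, and it fixes the ideal due times of concept $i$ up to the shift $U_i$. The shifts remain independent and uniform.

By (L3), the reviews of concept $i$ before its closing ladder are due within $D_0=2qL\lceil e^{L-H}\rceil=o(\delta W)$ steps of $t_i+U_i$. The expected number of such ideal reviews due at a given step $t$ is at most
\[
\frac1W\sum_{i:\ t-W-D_0\le t_i\le t}k_i\le\frac1W\Bigl(\frac{W+D_0+1}{1+\delta}+2qL\Bigr)=1-\delta+o(\delta).
\]
The closing ladders add at most $n(3H\omega+1)/W=o(\delta)$. So the number of ideal reviews due in a frame is a sum of independent indicators with mean at most $(1-\delta/2)D$. By the Chernoff bound, it exceeds $D$ with probability $e^{-\Omega(\delta^2D)}=o(1/T)$.

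With probability $1-o(1)$, no frame in the session has more than $D$ ideal reviews due. The requests of concepts that have not strayed are among the ideal ones. So the excess in a frame is at most the number of requests in it from concepts that have strayed. By Step 2, overflow abandons $o(n)$ concepts in expectation.

\emph{Step 4: the utility.} By Lemma~\ref{lem:regular} and Steps 1--3, with probability $1-o(1)$ all but $o(n)$ concepts are \emph{good}: they have a regular ideal run, never stray and are never abandoned. A good concept $i$ finishes its lessons by time $t_i+W+D_0+2D=t_i+o(T)$, if this time lies in the session. Its closing ladder extends beyond time $T$, and its relative lags there are $o(1)$ by Step 2. So its recall probability is $1-o(1)$ for the rest of the session.

Every concept $j$ that precedes a good concept has $\widehat C_j$ bounded away from $0$, so $k_j=O(L)$. The concepts that are not good thus contribute $o(nL)=o(T)$ to $t_i$. A good concept with constant $C$ contributes $(1+o(1))L/C$. For large $T$ the good concepts appear in nonincreasing order of $C$, and this order solves the fractional knapsack problem that defines $Y$. Hence at time $tT$, for each fixed $t\in(0,1]$, at least $(Y(t)-o(1))T/L$ concepts have recall probability $1-o(1)$. Averaging over time gives utility at least $\Psi-o(1)$.
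\end{proof}

\subsection{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

\begin{proof}
(i) For one type, Theorem~\ref{thm:modelfree} has $Y(t)=\min\{\nu,Ct\}$. So $\Psi=1-\nu/(2C)$ for $\nu\le C$, and $\Psi=C/(2\nu)$ for $\nu\ge C$. This function of $\nu$ is strictly decreasing and equals $u$ at $\nu=c_uC$. The claim follows because the optimal utility is nonincreasing in $n$.

(ii) Here $\kappa<1$, and the lower bound is Theorem~\ref{thm:universal}, with the steps of concepts beyond $n$ left idle. If $\kappa=0$, then $N_u(T)\le T/u$ because at most $T$ concepts are ever shown. If $\kappa>0$, then $G\kappa=1-B^\kappa$. Take
\[
V(S)=S^\kappa-\eta S,\qquad\eta=\tfrac\kappa2(\bar AT)^{\kappa-1}.
\]
On $[0,\bar AT]$ this function is concave, increasing and at least $\eta S$. The left side of \eqref{eq:drift} equals $-\eta(G-1+B)S$. So Lemma~\ref{lem:potential} applies with $Q=O(1/\eta)=O(T^{1-\kappa})$.

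(iii) If $G<1-B$, apply Lemma~\ref{lem:potential} with $V(S)=S$ and $Q=1/(1-B-G)$. If $G=1-B$, take $V(S)=S^\theta$ for any $\theta\in(0,1)$. The left side of \eqref{eq:drift} is $-(1-B^\theta-G\theta)S^\theta$, and $1-B^\theta-G\theta>0$. So the lemma applies with $Q=O(T^{1-\theta})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feedback}}\label{app:feedback}

Put $\lambda=\ln(1/B)\in(0,\Lambda]$. We first study the \emph{free chain}, which has no floor and allows real lags. Given fixed real numbers $v_0,v_1,\dots$, put $z_j=v_j-s_j$. Review $j$ gives $s_{j+1}=s_j+\ln A(e^{z_j})$ with probability $p(e^{z_j})$, and $s_{j+1}=s_j-\lambda$ otherwise. Let
\[
\Phi(k)=\sup_{v_0,\dots,v_{k-1}}\E[s_k-s_0].
\]
By translation invariance, $\Phi$ does not depend on $s_0$. Conditioning on an intermediate state shows that $\Phi$ is subadditive. Letting all $v_j\to-\infty$ shows that $\Phi\ge0$. So $c=\lim\Phi(k)/k=\inf\Phi(k)/k$ exists and is nonnegative.

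\begin{lemma}\label{lem:zero}
If $A(0+)=1$ and $0<B<1$, then $c=0$.
\end{lemma}

The idea is that a schedule of optimal positive rate must stay close to the hidden strength. A run of lapses then leaves the learner behind for good.

\begin{proof}
Suppose that $c>0$. For each large $N$ take $s_0=0$ and choose $v_0,\dots,v_{N-1}$ with $\E s_N\ge cN-1$.

\emph{Step 1: $s_N/N\to c$ in probability.} Each window of $k$ reviews gains at most $\Phi(k)$ in conditional expectation. Azuma's inequality, applied to windows of large fixed length, shows that $\P(s_N>(c+\eps)N)\to0$ for every $\eps>0$. Since $|s_N|\le\Lambda N$ and $\E s_N\ge cN-1$, the claim follows.

\emph{Step 2: for every $\eps>0$ there is $D$ such that, for all large $N$,}
\begin{equation}\label{eq:tight}
\sum_{j<N}\P(|z_j|>D)\le\eps N .
\end{equation}
Choose $k$ so large that $\Phi(k')+1\le ck'+c\eps k/2$ for all $0\le k'\le k$. Consider a window of $k$ reviews, and condition on the state $s$ at its beginning. Call review $j$ of the window \emph{far} if $|v_j-s|>D_1$. The set of far reviews is now determined; let $f$ be its size. We claim that if $D_1$ is large in terms of $k$, the window gains at most $\Phi(k-f)+1$ in expectation.

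Couple the chain, using the same uniform variable at each review, with a chain $s^\circ$ that starts at $s$ and skips the far reviews. Put $\eta=\ln A(e^{-D_1+\Lambda k})$. Since $A(0+)=1$, we have $\eta\to0$ as $D_1\to\infty$. We check that, with high probability, $s_j-s_j^\circ$ stays at most $\eta$ times the number of far reviews so far.
\begin{itemize}
\item A far review with $v_j<s$ raises the state by at most $\eta$.
\item A far review with $v_j>s$ is a lapse, and lowers the state, except with probability at most $p(e^{D_1-\Lambda k})$.
\item At any other review, the first chain succeeds while the second lapses with probability at most $k\eta$, by Lemma~\ref{lem:basic}(a). In the other cases Lemma~\ref{lem:basic}(b) preserves the bound.
\end{itemize}
The exceptional probability tends to $0$ as $D_1\to\infty$, and both gains are bounded by $\Lambda k$ in absolute value. The second chain gains at most $\Phi(k-f)$ in expectation. This proves the claim.

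Each window thus gains at most $c(k-f)+c\eps k/2$ in conditional expectation. Summing over consecutive windows gives
\[
cN-1\le cN-c\,\E\sum f+c\eps N/2+\Lambda k ,
\]
so $\E\sum f\le\eps N/2+O(1)$. With $D=D_1+\Lambda k$, every review in a complete window with $|z_j|>D$ is far. This proves \eqref{eq:tight}.

\emph{Step 3: the learner is left behind.} Apply Step 2 with $\eps=\lambda/(32\Lambda)$. Call an index $j<N$ \emph{central} if $\P(|z_j|\le D)>1/2$. At most $2\eps N$ indices are not central. Let $m_j$ be the smallest median of $s_j$. Then $|m_{j+1}-m_j|\le\Lambda$, and $|m_j-v_j|\le D$ for central $j$. By Step 1, $m_N\ge0$ for large $N$.

Let $a_j$ and $b_j$ be the numbers of central and non-central indices below $j$. Define the deterministic sequence
\[
w_j=m_j+\tfrac\lambda2a_j-\Lambda b_j .
\]
It satisfies $w_0=0$, $w_N\ge\lambda N/4$ and $|w_{j+1}-w_j|\le2\Lambda$. Call $j<N$ a \emph{future minimum} if $w_k\ge w_j$ for all $j\le k\le N$. The quantity $\min_{k\ge j}w_k$ increases from $j$ to $j+1$ only when $j$ is a future minimum, and then by at most $2\Lambda$. So there are at least $\lambda N/(8\Lambda)$ future minima. The set $I$ of central future minima therefore has at least $\lambda N/(16\Lambda)$ elements. Let $Z$ be the number of $j\in I$ with $|z_j|\le D$. Then $\E Z\ge|I|/2\to\infty$.

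Now suppose that $j\in I$ and $|z_j|\le D$, so that $s_j\le m_j+2D$. If all central reviews in $[j,k)$ are lapses, then
\[
s_k\le m_j+2D-\lambda(a_k-a_j)+\Lambda(b_k-b_j)\le m_k+2D-\tfrac\lambda2(a_k-a_j),
\]
where the second inequality is $w_j\le w_k$. For central $k$ this gives $z_k\ge\frac\lambda2(a_k-a_j)-3D$. Given the past, all central reviews from $j$ on are therefore lapses with probability at least
\[
\gamma=\prod_{a=0}^\infty\bigl(1-p(e^{\lambda a/2-3D})\bigr).
\]
By (M1), $\gamma>0$. On this event at most $y_0=\lfloor8D/\lambda\rfloor+1$ central indices $k\ge j$ have $|z_k|\le D$. Applying this at the $(y+1)$st index counted by $Z$ gives $\P(Z>y+y_0)\le(1-\gamma)\P(Z>y)$ for every integer $y\ge0$. Hence $\E Z\le y_0/\gamma$ for all large $N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
Fix $\nu>0$ and $\eps>0$. By Lemma~\ref{lem:zero}, there is $k$ with $\Phi(k)\le\eps k$. Under a fixed sequence, a group of $k$ reviews that starts with $s>k\Lambda$ has fixed lags and does not meet the floor. So it increases $s$ by at most $\eps k$ in conditional expectation. By Lemma~\ref{lem:rate}, the utility on $\lceil\nu T/\ln T\rceil$ concepts is at most $\eps/(2\nu)+o(1)$. Since $\eps$ is arbitrary, this utility tends to $0$. Since $\nu$ is arbitrary and the best utility is nonincreasing in $n$, the theorem follows.
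\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

\begin{proof}
The type is \eqref{eq:spacing} with $G=B=1$, so it is resilient. A success at lag $d$ adds $S(1-e^{-d/S})\le d$ to the strength, so $S\le T$ throughout the session.

Fix $\delta\in(0,1)$ and a step $t\le(1-\delta)T$. Put $R=T-t+1$ and $Z(S)=\sum_{j=1}^Re^{-j/S}$. Up to the common factor $1/(nT)$, the greedy gain of an unseen concept is $Z(1)<1$. For a concept with strength $S$ and lag $d$, write $p=p(d/S)$ and $A=A(d/S)$. Without a review it would contribute $pZ(S)$ from now on. Its gain is therefore
\[
pZ(SA)+(1-p)Z(S)-pZ(S)=Z(S)+p\bigl(Z(SA)-2Z(S)\bigr).
\]
We show that this exceeds $Z(1)$ whenever $d$ is at least a constant $K$ that depends only on $\delta$.

The gain is at least $(1-p)Z(S)$. Since $R\ge\delta S$, we have $Z(S)\ge\delta Se^{-2}$. Also $1-p\ge\frac12\min\{d/S,1\}$. So the gain is at least $\delta\min\{d,S\}/15$, which is at least $1$ when $d,S\ge15/\delta$.

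For $1\le S\le15/\delta$ we have, uniformly as $d,R\to\infty$,
\[
Z(SA)-2Z(S)\longrightarrow\frac1{e^{1/(2S)}-1}-\frac2{e^{1/S}-1}=\frac1{e^{1/(2S)}+1}>\frac13 .
\]
So for large $d$ and $T$ the gain exceeds $Z(S)\ge Z(1)$. This gives the constant $K$.

The concepts already seen have distinct lags. Once $K$ of them have been seen, one always has lag at least $K$, and the greedy teacher prefers it to every unseen concept. So at most $K$ concepts are seen by time $(1-\delta)T$, and the utility is at most $K/n+\delta+o(1)$. With $\delta=u/3$, utility $u$ forces $n\le2K/u$ for large $T$.
\end{proof}

\end{document}
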